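# Optimal Risk Bounds for Online Learning with a Fixed-Size Audited Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

The current model of an online learner can be much worse than its typical model. Wu, Lu, Raff and Holt address this with a reservoir of long-surviving iterates, and bound the risk of their average by the regret of the learner. Their bound needs convexity and an assumption on the reservoir, and on noisy data its error terms do not vanish for a reservoir of fixed size. We instead audit randomly chosen iterates on the incoming stream for random lengths of time. The method makes one pass, holds out no data, and does not know the horizon $T$. For any learner with cumulative loss $M_T$ and any loss in $[0,1]$, it stores $O(\log(1/\delta))$ models and, with probability $1-\delta$, returns an iterate of risk at most
$$\frac{M_T}{T}+O\left(\frac{\sqrt{M_T\log(1/\delta)}+\log(1/\delta)}{T}\right).$$
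Both error terms are optimal. The result also removes all factors of $\log T$ from the selection bound of Cesa-Bianchi and Gentile, which stores every iterate. Uniform averaging does not satisfy such a bound, even for linear losses. Finally, we give nearly matching upper and lower bounds for selection by survival time alone.

## 1 Introduction

Online learners read each example once and can be stopped whenever a model is needed. The model that is active at that moment may be poor, because a single outlier may have just moved it. Wu, Lu, Raff and Holt [1] propose WRS-Augmented Training (WAT), which averages a reservoir of $K$ iterates sampled according to how long they survived without an update. For a convex loss bounded by $C$, their main theorem [1, Theorem 4] states that with probability $1-\delta$,
$$R(\mathbf w_{wrs})\le R(\mathbf w^*)+\frac{r(T)}T+\sqrt{\frac{2C\log(2T/\delta)M_T}{TK_Ts_T}}+\frac{7C\log(2T/\delta)}{K_Ts_T}+C\sqrt{\frac{\log(2/\delta)}{2T}}.\tag{1}$$
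Here $R$ is the risk and $r(T)$ is the learner's regret bound. The reservoir holds $K_T$ models, each with survival time at least $s_T$. The proof treats a threshold version of WAT and assumes that the average online loss of the reservoir is at most $M_T/T$.

However, **on noisy data the error terms of (1) do not vanish when $K$ is fixed.** Suppose every iterate incurs a positive loss with probability at least $r_m>0$. By a union bound, with probability $1-\delta$ no survival time exceeds $\log(T/\delta)/r_m$. The fourth term of (1) is then at least $7Cr_m/K$, however long the stream is.

In this paper we introduce Audited Reservoir Training (ART). Like WAT, it makes one pass, uses fixed memory, and can be stopped at any time. **With $K\ge\log(6/\delta)$, ART satisfies (1) with both reservoir terms deleted and the last term multiplied by an absolute constant.** It needs neither convexity nor any assumption on the reservoir. For every fixed $K\ge1$ and $\delta$, its deviation term is $O(T^{-1/2})$.

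ART also improves the best bounds we know for selecting an iterate under a general bounded loss, although those bounds allow unlimited memory. For $C=1$ the comparison is as follows.

| Method | Models stored | Risk minus $M_T/T$, up to constants |
|---|---|---|
| Cesa-Bianchi, Conconi and Gentile [2] | $T$ | $\sqrt{\log(T/\delta)/T}$ |
| Cesa-Bianchi and Gentile [3], for fixed $\delta$ | $T$ | $(\sqrt{M_T\log T}+\log^2T)/T$ |
| ART (Theorem 2) | $\lceil\log(6/\delta)\rceil+2$ | $(\sqrt{M_T\log(6/\delta)}+\log(6/\delta))/T$ |

A change of algorithm is necessary. Every rule that chooses $K$ iterates by survival time can exceed $M_T/T$ by $\Omega(1/(K\log T))$. For two-valued losses, we show that the threshold reservoir of [1] nearly attains this limit.

## 2 Review of related work

**Online learning.** The examples $z_1,z_2,\dots$ are i.i.d. from a distribution $\mathcal D$. In round $t$ the learner uses a model $\mathbf w_t$ determined by $z_1,\dots,z_{t-1}$ and by its own random seed. All models under consideration have loss $\ell(\mathbf w;z)\in[0,C]$. We write
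$$R(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w;z),\qquad M_T=\sum_{t=1}^T\ell(\mathbf w_t;z_t).$$
The learner has regret $r(T)\ge0$ against a fixed model $\mathbf w^*$ if $M_T\le\sum_{t\le T}\ell(\mathbf w^*;z_t)+r(T)$. It is *conservative* if it keeps its model after every round of zero loss, as passive-aggressive learners do [4].

**Online-to-batch conversion.** For convex losses, the usual conversion averages all iterates [2]. For general losses, [2, 3] evaluate each iterate on the examples that follow it and minimize a penalized empirical risk. This takes order $T^2$ loss evaluations. These two papers are the closest to ours, and we take the principle of penalized selection from them.

Littlestone [5] obtained the optimal rate for realizable problems with a known mistake bound, by storing all hypotheses for a separate test phase. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [6] obtain fast high-probability rates under exp-concavity, which we do not assume. Bhaskara, Cutkosky, Kumar and Purohit [7] improve on uniform selection of an iterate in expectation.

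**Selection by survival time.** Gallant's pocket algorithm [8] keeps the longest-surviving model. Dekel's cutoff averaging [9] combines the models that survive past a threshold. WAT [1] bounds the memory by means of weighted reservoir sampling [10]. Our analysis of these rules starts from the observation, also used in [1], that survival times are conditionally geometric.

**Searching among many candidates.** Hyperband [11] and bracketing methods for bandits [12, 13] test many candidates briefly and a few at length. The latter also give guarantees relative to the $m$-th best candidate. We use the same idea in a stream, where a candidate is available for one round only, depends on earlier test data, and competes for a fixed number of slots.

## 3 Our method: Audited Reservoir Training (ART)

On noisy data, a survival time reflects only $O(\log T)$ examples. A stored model can be assessed much more accurately by evaluating it on the examples that arrive afterwards. We call this an *audit*. The base learner still trains on every example.

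The difficulty is choosing the length of an audit. A small $M_T$ may come from many slightly better iterates, which calls for a few long audits. It may also come from a few much better iterates, which calls for many short audits. We draw the length from a power law that serves both cases and keeps the expected number of simultaneous audits bounded.

Given $K\ge1$ and $\delta\in(0,1)$, put
$$L=\log(6/\delta),\qquad \lambda=\tfrac13Le^{-2L/K},\qquad \Lambda=Le^{4L/K}.$$
Thus $\Lambda\le e^4L$ whenever $K\ge L$. Suppose an audit began in round $t$ and has seen $n\le t$ losses with mean $\widehat R$. Its *certificate* is
$$U=\sqrt{\widehat R/C}+\sqrt{\frac{2L+3\log(t/n)}{n}}.\tag{2}$$

The penalty contains $\log(t/n)$ where a plain union bound would give $\log t$. With so small a penalty, an over-optimistic certificate will eventually occur. We therefore let certificates expire. Time is divided into *epochs* $[2^k,2^{k+1})$, and the best model of each epoch is audited again throughout the next one.

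**Algorithm 1 (ART).** Start with an empty reservoir and a pocket $(\mathbf v,V)=(\mathbf w_1,\infty)$. In each round $t=1,2,\dots$:

1. If $t\in\{1,2,4,\dots\}$, set $(\mathbf v',V')\gets(\mathbf v,V)$ and then $V\gets\infty$. Start a *renewal audit* of $\mathbf v'$ on rounds $t,\dots,2t-1$. It uses no reservoir slot.
2. Draw an independent $u_t\sim\mathrm{Unif}(0,1)$ and set $N_t=\min\{t,\lfloor(\lambda/u_t)^{3/2}t^{-1/2}\rfloor\}$. If $N_t\ge1$ and the reservoir has fewer than $K$ residents, admit $\mathbf w_t$ for an audit on rounds $t,\dots,t+N_t-1$.
3. Receive $z_t$ and evaluate every model under audit. A resident issues a certificate whenever its count $n$ lies in $\{1,2,4,\dots\}$. The renewal audit issues one in its last round. Whenever a model $\mathbf h$ issues a certificate $U<V$, set $(\mathbf v,V)\gets(\mathbf h,U)$.
4. Remove the residents whose audits have ended, and give $z_t$ to the base learner.
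5. Output $\widehat{\mathbf w}_t=\mathbf v$ if $V<V'$, and $\widehat{\mathbf w}_t=\mathbf v'$ otherwise.

Beyond the base learner, ART stores $K+2$ models and makes at most $K+1$ loss evaluations per round. Its output is an iterate of the learner, so any sparsity of the iterates is kept. The audit lengths are independent and satisfy
$$P(N_t\ge n)=\min\{1,\lambda t^{-1/3}n^{-2/3}\}\qquad\text{for integers }1\le n\le t.\tag{3}$$

### 3.1 Theoretical analysis

We first compare the output with the best iterates of the run. We then derive bounds in terms of cumulative loss and regret. All proofs appear in Appendix A.

**Validity analysis.** Let $R_{(1)}\le\dots\le R_{(T)}$ be the risks of $\mathbf w_1,\dots,\mathbf w_T$ in sorted order.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every learner and all $K$, $\delta$ and $T$, with probability at least $1-2\delta/3$,*
$$\sqrt{R(\widehat{\mathbf w}_T)}\le\min_{1\le m\le T}\left\{\sqrt{R_{(m)}}+c_0\sqrt{\frac{C\Lambda}T}\left(\frac Tm\right)^{7/8}\right\}.$$

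For example, ART competes with the best one percent of the iterates at rate $T^{-1/2}$, wherever they occur in the stream.

**Learning bounds.** Since $7/8<1$, we can average Theorem 1 over $m$ at the cost of a constant factor. This leaves the mean of $\sqrt{R(\mathbf w_t)}$. The next inequality bounds that mean by $M_T$ without any iterated logarithm.

**Lemma 1.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $\mu_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ and $S_t=\sum_{i\le t}X_i$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$\frac1T\sum_{t=1}^T\sqrt{\mu_t}\le\frac{\sqrt{S_T}+1+\sqrt x}{\sqrt T}.$$

Combining the two gives our main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every learner, every loss with values in $[0,C]$, and all $K$, $\delta$ and $T$, with probability at least $1-\delta$,*
$$R(\widehat{\mathbf w}_T)\le\frac{M_T}T+c\,\frac{\sqrt{C\Lambda M_T}+C\Lambda}{T}.\tag{4}$$
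*If the learner has regret $r(T)$ against $\mathbf w^*$, then with probability at least $1-\delta$,*
$$R(\widehat{\mathbf w}_T)\le R(\mathbf w^*)+\frac{r(T)}T+c\sqrt{\left(R(\mathbf w^*)+\frac{r(T)}T\right)\frac{C\Lambda}T}+c\,\frac{C\Lambda}T.\tag{5}$$

Since risks are at most $C$, inequality (5) implies
$$R(\widehat{\mathbf w}_T)\le R(\mathbf w^*)+\frac{r(T)}T+2cC\sqrt{\Lambda/T}.$$
For $K\ge L$, this is the improvement of (1) announced in Section 1. When $R(\mathbf w^*)=0$ and $K\ge L$, inequality (5) gives the fast rate $O((r(T)+CL)/T)$.

The next result shows that (4) is optimal for $K\ge L$ and that averaging does not achieve it. We write $\Phi$ for the standard normal distribution function.

**Proposition 1.** *Let $C=1$, $\delta\in(0,1/2)$ and $a,b\ge0$. Suppose a conversion returns $\mathbf h_T$ satisfying*
$$P\left(R(\mathbf h_T)\le\frac{M_T+a\sqrt{M_T}+b}{T}\right)\ge1-\delta\tag{6}$$
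*for every $T$, learner, distribution and convex loss. Then $a\ge\Phi^{-1}(1-\delta)/\sqrt2$ and $b\ge\frac12\log(1/\delta)$. The uniform average of the iterates does not satisfy (6) for any finite $a$ and $b$, even for linear losses.*

The lower bound on $a$ is of order $\sqrt{\log(1/\delta)}$ as $\delta\to0$.

## 4 Ablation: selection by survival time alone

We now ask what can be achieved without audits. For a conservative learner, cut the stream after each round of positive loss, and call the pieces *runs*. Run $j$ uses a single model $\mathbf w^{(j)}$. Its *survival time* is the number of its zero-loss rounds up to time $T$. Let $\mathcal R_s$ be the set of runs with survival time at least $s$, and let $K_s=|\mathcal R_s|$. This is the threshold reservoir analyzed in [1].

**A sharper bound for the threshold reservoir.** Survival times do not record the size of a positive loss. We therefore consider two-valued losses, such as the 0-1 loss.

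**Theorem 3.** *Suppose the learner is conservative, and the loss of each iterate lies in $\{0,C\}$ and is positive with probability at least $r_m>0$. Put $\eta=\sqrt{\log(2/\delta)/(r_mT)}$. With probability at least $1-\delta$, every integer $s$ with $2/r_m\le s<(1-2\eta)T$ and $K_s\ge1$ satisfies*
$$\frac1{K_s}\sum_{j\in\mathcal R_s}R(\mathbf w^{(j)})\le\frac{M_T+C}{(1-2\eta)T-s}+C\,\frac{3\log(K_ss)+\log(9/\delta)}{K_ss}.$$

If the loss is also convex, Jensen's inequality gives the same bound for the simple average of the reservoir. In contrast with (1), there is no assumption on the loss of the reservoir and no term of order $(K_ss)^{-1/2}$. The factor $\log T$ is replaced by $\log(K_ss)$. For $s$ of order $\log T$, the excess over $M_T/T$ tends to zero even when $K_s=1$.

**A lower bound.** Call a rule *$K$-sparse and loss-based* if it outputs a convex combination of at most $K$ iterates, with indices and weights that depend only on $(\ell(\mathbf w_t;z_t))_{t\le T}$ and on independent randomness. This class contains WAT under all its weighting and averaging schemes, its top-$K$ variant, and the moving average of $K$ iterates.

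**Theorem 4.** *Let $1\le b\le K$, and let $T$ be sufficiently large in terms of $K$. There are a distribution and a conservative linear learner with hinge loss, satisfying the hypotheses of Theorem 3 with $C=2$ and $r_m=3/8$, such that the output $\mathbf h$ of every $K$-sparse loss-based rule satisfies*
$$P\left(R(\mathbf h)\ge\frac{M_T}T+\frac{b}{30K\log T}\right)\ge\frac{e^{-b}}{200}.$$

For $s$ of order $\log T$, this matches the last term of Theorem 3 apart from the summand $3\log(K_ss)$. With the same $K$, auditing reduces the excess from order $1/\log T$ to order $T^{-1/2}$.

## 5 Conclusion, limitations, and future work

A reservoir whose size does not depend on $T$ suffices for an optimal high-probability online-to-batch conversion, for every learner and every bounded loss. Survival times alone cannot provide such a guarantee.

Our results are theoretical, and the constants in Theorems 1 and 2 are large and unoptimized. ART takes $C$ and $\delta$ as inputs, and its guarantee holds for each fixed $T$ rather than for all $T$ simultaneously. The learner in Theorem 4 is built for the lower bound, so WAT may do better with particular learners. Finally, we prove the optimal dependence on $\delta$ only when $K$ is at least of order $\log(1/\delta)$. We leave open the smallest $K$ for which it is attainable.

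## A Proofs

We rescale to $C=1$, except in the proof of Theorem 4. Write $\rho(\mathbf w)=\sqrt{R(\mathbf w)}$, and note that $L\ge\log6>3/2$.

### A.1 Validity analysis

The first lemma is a standard form of the Chernoff bound, going back to Okamoto [14] for binomial variables.

**Lemma 2.** *Let $\widehat\mu$ be the mean of $n$ i.i.d. variables in $[0,1]$ with expectation $\mu$. Each of $\sqrt{\widehat\mu}-\sqrt\mu$ and $\sqrt\mu-\sqrt{\widehat\mu}$ exceeds $\sqrt{x/n}$ with probability at most $e^{-x}$.*

*Proof.* We may assume $\mu>0$. Each variable satisfies $\mathbb Ee^{\theta X}\le\exp(\mu(e^\theta-1))$ for all real $\theta$. The Chernoff method therefore bounds the upper tail at $a\ge\mu$, and the lower tail at $0\le a\le\mu$, by $\exp(-n[a\log(a/\mu)-a+\mu])$. Since $\log u\le u-1$, we have $a\log(a/\mu)\ge2a-2\sqrt{a\mu}$. The bracket is thus at least $(\sqrt a-\sqrt\mu)^2$. ∎

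Fix $T$ and put $y_n=2L+\log(T/n)$. Let $\mathcal G$ be the event that every certificate issued by round $T$, for a model $\mathbf h$ after $n$ losses, satisfies
$$\big|\sqrt{\widehat R}-\rho(\mathbf h)\big|\le\sqrt{y_n/n}.\tag{7}$$

**Lemma 3.** $P(\mathcal G)\ge1-2e^{-L}$.

*Proof.* For fixed $(t,n)$, the model $\mathbf w_t$ is independent of $z_t,\dots,z_{t+n-1}$. By Lemma 2, its mean loss on these examples violates (7) with probability at most $2e^{-2L}n/T$. The corresponding certificate is issued only if $N_t\ge n$, and this event is independent of the data and the learner. By (3), the total failure probability for residents is at most
$$\frac{2\lambda e^{-2L}}T\sum_{t\le T}\ \sum_{n=2^i\le t}(n/t)^{1/3}\le\frac{2\lambda e^{-2L}}{1-2^{-1/3}}\le10\lambda e^{-2L}.$$
The model of a renewal audit is also chosen before its audit begins. Renewals therefore contribute at most $\sum_{2^k\le T}2e^{-2L}2^k/T\le4e^{-2L}$. Finally, $10\lambda+4\le10L/3+4\le2e^L$ for $L\ge\log6$. ∎

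The next lemma shows that one certified good model keeps the output good, even though certificates expire.

**Lemma 4.** *On $\mathcal G$, suppose the resident $\mathbf w_t$ issues a certificate after $n$ losses, no later than round $T$. Then*
$$\rho(\widehat{\mathbf w}_T)\le\rho(\mathbf w_t)+\sqrt{L/T}\,\left[7(T/n)^{7/12}+61(T/t)^{3/4}\right].$$

*Proof.* Define the decreasing function $g(u)=T^{-1/2}(T/u)^{3/4}$ for $u>0$.

*Accuracy of one certificate.* Consider any certificate $U$ issued by round $T$, with model $\mathbf h$, starting round $t'$ and count $n'$. Put $x=2L+3\log(t'/n')$. Since $\log u\le\sqrt u$,
$$y_{n'}-x=\log\frac{Tn'^2}{t'^3}\le n'g(t')^2.$$
Hence $\sqrt{y_{n'}/n'}\le\sqrt{x/n'}+g(t')$. Together with (2) and (7), this gives
$$\rho(\mathbf h)\le U+g(t').\tag{8}$$

For the other direction, both $x$ and $y_{n'}$ are at most $2L+3\log(T/n')$. For $u\ge1$ we have $2L+3\log u\le2L+18(u^{1/6}-1)\le12Lu^{1/6}$. As $2\sqrt{12}<7$,
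$$U\le\rho(\mathbf h)+7\sqrt{L/T}\,(T/n')^{7/12}.\tag{9}$$
For a renewal audit we have $n'=t'$, and the last term is at most $7\sqrt L\,g(t')$.

*Passing between epochs.* Let $\kappa=\lfloor\log_2T\rfloor$. Let $V_k$ be the smallest certificate issued in epoch $[2^k,2^{k+1})$ up to round $T$, and let $\mathbf v_k$ be the model pocketed with it. Set $V_k=\infty$ if there is no such certificate, and set $V_{-1}=\infty$. Every completed epoch has $V_k<\infty$, because its renewal audit issues a certificate.

An audit starting in round $t'$ ends before round $2t'$. So a certificate issued in epoch $k$ has $t'>2^{k-1}$, and (8) gives $\rho(\mathbf v_k)\le V_k+g(2^{k-1})$. For $0\le k\le\kappa-2$, the renewal audit of $\mathbf v_k$ finishes by round $T$. Applying (9) to that audit,
$$V_{k+1}\le V_k+g(2^{k-1})+7\sqrt L\,g(2^{k+1})\le V_k+8\sqrt L\,g(2^{k-1}).\tag{10}$$
By step 5 of the algorithm and (8), the output satisfies
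$$\rho(\widehat{\mathbf w}_T)\le\min\{V_{\kappa-1},V_\kappa\}+g(2^{\kappa-2}).$$

*Conclusion.* Let $U^*$ be the certificate in the statement, issued in epoch $k_0\le\kappa$. Then $V_{k_0}\le U^*$ and $2^{k_0}>t/2$. If $k_0\ge\kappa-1$, the minimum above is at most $U^*$. Otherwise we iterate (10) from $k_0$ to $\kappa-2$. In both cases,
$$\rho(\widehat{\mathbf w}_T)\le U^*+\frac{8\sqrt L\,g(t/4)}{1-2^{-3/4}}+g(t/8)\le U^*+61\sqrt L\,g(t).$$
Bounding $U^*$ by (9) finishes the proof. ∎

It remains to show that a good model is admitted, although the reservoir may be full.

**Lemma 5.** *Fix an integer $n\ge1$ and a set $S\subseteq\{n,\dots,T\}$ with $|S|\,\lambda T^{-1/3}n^{-2/3}\ge L$. With probability at least $1-2e^{-L}$ over $(u_t)$, some $\mathbf w_t$ with $t\in S$ and $N_t\ge n$ is admitted.*

*Proof.* Admissions depend only on $(N_t)$. Let $\tau$ be the first $t\in S$ with $N_t\ge n$. By (3) and independence, no such $t$ exists with probability at most $e^{-L}$.

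If the reservoir is full at step 2 of round $t$, then at least $K$ of the events $A_i=\{N_i\ge t-i+1\}$, $i<t$, occur. Since $N_i\le i$, the event $A_i$ is possible only if $i\ge h\ge t-i+1$, where $h=(t+1)/2$. Therefore
$$\sum_{i<t}P(A_i)\le\lambda h^{-1/3}\sum_{1\le j\le h}j^{-2/3}\le3\lambda.$$

Conditionally on $\tau=t$, the variables $N_i$ with $i<t$ remain independent. Each is either unconditioned or conditioned on $N_i<n$, which cannot increase $P(A_i)$. A union bound over sets of $K$ indices gives
$$P(\text{reservoir full in round }t\mid\tau=t)\le\frac{(3\lambda)^K}{K!}\le\left(\frac{eL}K\,e^{-2L/K}\right)^K\le e^{-L}.$$
The last step uses $eu\le e^u$ with $u=L/K$. Averaging over $t$ proves the lemma. ∎

**Proof of Theorem 1.** Put $B=2L/\lambda=6e^{2L/K}$ and
$$\varepsilon_m=72\sqrt{L/T}\,(BT/m)^{7/8}\le350\sqrt{\Lambda/T}\,(T/m)^{7/8}.$$
Let $m$ be the smallest minimizer of $\sqrt{R_{(m)}}+\varepsilon_m$. It is determined by the data and the learner's seed, so it is independent of $(u_t)$. It suffices to prove $\rho(\widehat{\mathbf w}_T)\le\sqrt{R_{(m)}}+\varepsilon_m$ for this single $m$.

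Let $n^*=T(m/(BT))^{3/2}$, so that $n^*\le m/B\le m/4$. If $n^*<1$, then $(BT/m)^{7/8}>T^{7/12}$. In that case $\varepsilon_m\ge1$ and the claim is trivial. Otherwise let $n$ be the largest power of two not exceeding $n^*$.

Take the $m$ rounds of smallest risk, breaking ties by index. Let $S$ consist of those that satisfy $m/4\le t\le T+1-m/4$. Fewer than $m/4$ rounds are removed at each end, so $|S|\ge m/2$. Every $t\in S$ satisfies $n\le t$ and $t+n-1\le T$. Moreover,
$$|S|\,\lambda T^{-1/3}n^{-2/3}\ge\frac m2\cdot\frac\lambda T\cdot\frac{BT}m=L.$$

Apply Lemma 5 conditionally on the data and the learner's seed, and intersect the resulting event with $\mathcal G$. With probability at least $1-4e^{-L}=1-2\delta/3$, either the trivial case holds or Lemma 4 applies to $n$ and some $t\in S$. In the latter case,
$$\rho(\mathbf w_t)\le\sqrt{R_{(m)}},\qquad T/n\le2(BT/m)^{3/2},\qquad T/t\le BT/m.$$
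Since $7\cdot2^{7/12}+61\le72$, the error term in Lemma 4 is at most $\varepsilon_m$. The theorem follows with $c_0=350$. ∎

### A.2 Learning bounds

**Proof of Lemma 1.** We combine a supermartingale with a deterministic regret inequality, a strategy developed in general by Rakhlin and Sridharan [15]. Define the predictable sequence $a_t=\sqrt{(S_{t-1}+1)/t}$.

Fix $\theta>0$. By convexity of the exponential and the inequality $1-e^{-u}\ge u/(1+u)$ for $u\ge0$,
$$\mathbb E\big[e^{-\theta X_t/a_t}\mid\mathcal F_{t-1}\big]\le\exp\big(-\mu_t(1-e^{-\theta/a_t})\big)\le\exp\left(-\frac{\theta\mu_t}{a_t+\theta}\right).$$
Since $2\sqrt{\mu_t}\le(a_t+\theta)+\mu_t/(a_t+\theta)$, it follows that
$$\mathbb E\big[\exp\big(\theta(2\sqrt{\mu_t}-a_t-X_t/a_t)\big)\mid\mathcal F_{t-1}\big]\le e^{\theta^2}.$$
Take $\theta=\sqrt{x/T}$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$2\sum_{t\le T}\sqrt{\mu_t}\le\sum_{t\le T}\left(a_t+\frac{X_t}{a_t}\right)+2\sqrt{Tx}.\tag{11}$$

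On every path we have $t^{-1/2}\le2(\sqrt t-\sqrt{t-1})$ and $\sqrt{S_t}+\sqrt{S_{t-1}}\le2\sqrt{S_{t-1}+1}$. These give
$$a_t\le2\sqrt{S_{t-1}}\,(\sqrt t-\sqrt{t-1})+t^{-1/2},\qquad \frac{X_t}{a_t}\le2\sqrt t\,\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big).$$
The two right sides add up to $2\sqrt{tS_t}-2\sqrt{(t-1)S_{t-1}}+t^{-1/2}$. So the sum on the right of (11) is at most $2\sqrt{TS_T}+2\sqrt T$. Dividing by $2T$ proves the lemma. ∎

**Proof of Theorem 2.** Bound the minimum in Theorem 1 by the average over $m$. Since $\sum_{m\le T}m^{-7/8}\le8T^{1/8}$,
$$\rho(\widehat{\mathbf w}_T)\le\frac1T\sum_{t\le T}\rho(\mathbf w_t)+8c_0\sqrt{\Lambda/T}.$$
Apply Lemma 1 with $X_t=\ell(\mathbf w_t;z_t)$ and $x=L$, placing the learner's seed in $\mathcal F_0$. Then $\mu_t=R(\mathbf w_t)$. With probability at least $1-5e^{-L}$,
$$\rho(\widehat{\mathbf w}_T)\le\sqrt{M_T/T}+(8c_0+2)\sqrt{\Lambda/T}.\tag{12}$$
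Squaring gives (4).

For (5), put $A=R(\mathbf w^*)+r(T)/T$. By the regret bound and Lemma 2, with probability at least $1-e^{-L}$,
$$\frac{M_T}T\le\big(\rho(\mathbf w^*)+\sqrt{L/T}\big)^2+\frac{r(T)}T\le\big(\sqrt A+\sqrt{L/T}\big)^2.$$
Together with (12), this yields $\rho(\widehat{\mathbf w}_T)\le\sqrt A+(8c_0+3)\sqrt{\Lambda/T}$ with probability at least $1-6e^{-L}=1-\delta$. Squaring gives (5). ∎

**Proof of Proposition 1.** Let $\ell(\mathbf w;z)=z$ with $z\sim\mathrm{Bernoulli}(p)$, so that every model has risk $p$. For $p=1/2$, the ratio $(T/2-M_T-b)/\sqrt{M_T}$ converges in distribution to $N(0,1/2)$. Thus (6) forces $\Phi(\sqrt2a)\ge1-\delta$. For $p=\log(1/\delta)/(2T)$, we have $P(M_T=0)\to\sqrt\delta>\delta$. Thus (6) forces $b\ge pT=\frac12\log(1/\delta)$.

For the uniform average, take $\ell(w;z)=wz$, where $w\in[0,1]$ and $z$ is a fair bit. The learner plays $1$ through the first round $\tau$ with $\tau/2>M_\tau+a\sqrt{M_\tau}+b$, and plays $0$ afterwards. By the law of the iterated logarithm, $\tau$ is finite almost surely. On $\{\tau\le T\}$ the uniform average has risk $\tau/(2T)$, while $M_T=M_\tau$. The event in (6) therefore fails with probability tending to one. ∎

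### A.3 Selection by survival time

**Proof of Theorem 3.** Assume $\eta<1/2$, since otherwise no $s$ qualifies. Continue the stream indefinitely. Let $G_j$ be the full length of run $j$, and put $p_j=R(\mathbf w^{(j)})$ and $q_j=1-p_j$. Given the learner's seed and the examples before run $j$, the number $p_j$ is determined, and $G_j$ is geometric on $\{1,2,\dots\}$ with parameter $p_j$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

*Step 1: the harmonic mean of the risks.* Put $\theta=\eta r_m$, so that $\theta/p_j\le\eta$. Conditionally on the past,
$$\mathbb Ee^{\theta G_j}=\frac{p_j}{e^{-\theta}-q_j}\le\frac1{1-\theta/p_j}\le\exp\left(\frac\theta{(1-\eta)p_j}\right).$$
Since $\log(2/\delta)/\theta=\eta T$, Ville's inequality shows that with probability at least $1-\delta/2$,
$$\sum_{j\le J}\frac1{p_j}\ge(1-\eta)\Big(\sum_{j\le J}G_j-\eta T\Big)\qquad\text{for all }J.$$
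Let $J_s$ be the number of runs that start by round $T-s+1$. Then $J_s\le M_T+1$ and $\sum_{j\le J_s}G_j\ge T-s$. Hence
$$H_s:=\frac{J_s}{\sum_{j\le J_s}1/p_j}\le\frac{M_T+1}{(1-2\eta)T-s}.\tag{13}$$

*Step 2: a supermartingale for the survivors.* Fix an integer $s\ge2$ and $p\in[0,1)$, and put $q=1-p$. The inequality $ue^{1-u}\le1$ at $u=q_j/q$ gives $q_je^{(p_j-p)/q}\le q$. So, conditionally on the past,
$$\mathbb E\exp\left(\frac sq(p_j-p)\mathbf 1\{G_j>s\}\right)\le1-q_j^s+q^s\le\exp(q^s-q_j^s).$$
By Ville's inequality, with probability at least $1-e^{-x}$,
$$\frac sq\sum_{j\le J}(p_j-p)\mathbf 1\{G_j>s\}\le\sum_{j\le J}(q^s-q_j^s)+x\qquad\text{for all }J.\tag{14}$$
Apply this to all integers $s\ge2$ and $k\ge1$ and all $p\in\{i/(ks):0\le i<ks\}$, with $x=\log(3(ks)^3/\delta)$. The total failure probability is at most $\frac\delta3\sum_{s\ge2}\sum_{k\ge1}(ks)^{-2}<\delta/2$.

*Step 3: convexity.* Work on the events of Steps 1 and 2, and fix $s$ as in the theorem. Put $d=K_ss$, and let $p$ be the smallest multiple of $1/d$ that is at least $H_s$. If $p=1$, the average risk is at most $1\le H_s+1/d$, and (13) finishes the proof. So assume $p<1$.

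The function $f(u)=(1-1/u)^s$ has second derivative $s(1-1/u)^{s-2}u^{-4}(s+1-2u)$. Since $s\ge2/r_m$, it is convex on $[1,1/r_m]$. Jensen's inequality gives
$$\sum_{j\le J_s}q_j^s=\sum_{j\le J_s}f(1/p_j)\ge J_s(1-H_s)^s\ge J_sq^s.$$
Thus the sum on the right of (14) is nonpositive at $J=J_s$. Also $\mathcal R_s=\{j\le J_s:G_j>s\}$. Taking $k=K_s$ in (14), we obtain
$$\frac1{K_s}\sum_{j\in\mathcal R_s}p_j\le p+\frac xd\le H_s+\frac{1+\log(3d^3/\delta)}d.$$
Inequality (13) and $3e<9$ complete the proof. ∎

**Proof of Theorem 4.** Put $\beta=\frac13\sqrt{b/K}\le\frac13$ and $\Delta=\beta/(3\log T)\le\frac14$. The single feature equals $1$, and the label $y\in\{\pm1\}$ has mean $\Delta$. On $[-1,1]$ the hinge loss is $1-yw$, so $R(w)=1-\Delta w$.

At the start of run $j$, the learner draws an independent uniform sign $\sigma_j$ and uses it as its model. This model has loss $2$ with probability $(1-\Delta\sigma_j)/2\ge3/8$, and loss $0$ otherwise.

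*Step 1: two typical events.* Let $s_j$ be the survival time of run $j$. Some $s_j$ exceeds $3\log T$ with probability at most $T(5/8)^{3\log T}=o(1)$.

The full run lengths are i.i.d., with mean $2/(1-\Delta^2)\ge2$ and uniformly bounded variance. If $M_T>T+2T^{2/3}$, then the first $\lceil T/2+T^{2/3}\rceil$ runs have total length at most $T$. By Chebyshev's inequality, this has probability $O(T^{-1/3})$.

So with probability $1-o(1)$, the observed losses satisfy
$$\max_js_j\le3\log T\qquad\text{and}\qquad M_T/T\le1+2T^{-1/3}.\tag{15}$$

*Step 2: the signs given the losses.* Condition on a loss sequence satisfying (15) and on the rule's randomness. The output is then $\mathbf h=\sum_j\alpha_j\sigma_j$, with fixed convex weights $\alpha_j$ on at most $K$ distinct runs.

Let $e_j\in\{0,1\}$ indicate that run $j$ has ended by round $T$. The likelihood of the signs is proportional to $\prod_j(1+\Delta\sigma_j)^{s_j}(1-\Delta\sigma_j)^{e_j}$. The signs are therefore conditionally independent, with means
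$$\tanh\big((s_j-e_j)\operatorname{artanh}\Delta\big)\le s_j\Delta\le\beta.$$
The event $E=\{\sum_j\alpha_j\sigma_j\le-\beta\}$ is decreasing in each sign. Its conditional probability is thus at least $P_\beta(E)$, where under $P_\gamma$ the selected signs are i.i.d. with mean $\gamma$.

*Step 3: anti-concentration.* Under $P_{-\beta}$, the variable $X=-\beta-\sum_j\alpha_j\sigma_j$ is a sum of independent centered terms. Each nonzero term has kurtosis $(1+3\beta^2)/(1-\beta^2)\le3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. The inequalities of Hölder and Cauchy–Schwarz give
$$\tfrac13\mathbb EX^2\le\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\le(\mathbb E|X|)^2=4(\mathbb EX_+)^2\le4\,\mathbb EX^2\,P_{-\beta}(X>0).$$
Hence $P_{-\beta}(E)\ge1/12$. Applying Cauchy–Schwarz to the likelihood ratio $dP_{-\beta}/dP_\beta$,
$$P_{-\beta}(E)^2\le P_\beta(E)\left(1+\frac{4\beta^2}{1-\beta^2}\right)^K\le P_\beta(E)\,e^{b}.$$
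It follows that $P_\beta(E)\ge e^{-b}/144$.

On $E$ we have $R(\mathbf h)\ge1+\Delta\beta=1+b/(27K\log T)$. For large $T$, (15) then gives $R(\mathbf h)\ge M_T/T+b/(30K\log T)$. This happens with probability at least $(1-o(1))e^{-b}/144\ge e^{-b}/200$. ∎
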